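# Byzantine Fault-Tolerant Reinforcement Learning with Arbitrary Model Classes and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $K$ agents explore copies of one environment for $n$ episodes each, and a fraction $\alpha<1/2$ of them may lie about what they observe. Known guarantees for exploration in this setting either (a) require tabular or (generalized) linear structure, or (b) count corrupted episodes individually, which leaves an error that does not vanish with $n$. We treat general function approximation. We first give a value-based algorithm whose Byzantine regret term scales as $\alpha$ under bounded Bellman eluder dimension and as $\sqrt\alpha$ under coverability. Both exponents are optimal against adaptive corruption. Our main result then covers every finite model class $\mathcal M$: we bound the minimax error from above and below by one decision-estimation coefficient, defined through a clipped divergence. Once $\log|\mathcal M|\lesssim\alpha^2K$, the two bounds differ only by constant factors in the arguments of this coefficient. The upper bound rests on an online estimator whose cumulative error is $O(\log|\mathcal M|+\alpha^2K)$.

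## 1 Introduction

Agents that face the same reinforcement learning (RL) task can divide the work of exploration. If some of them are faulty or malicious, however, the pooled data cannot be taken at face value. A *Byzantine* agent can invent rewards, conceal a rare discovery, or steer exploration away from the policies that would expose it.

Chen et al. [5] showed that collaboration remains useful in tabular Markov decision processes (MDPs), and left the extension to function approximation open. Two questions arise for a general model class. Does the damage caused by Byzantine agents grow with the statistical complexity of the class? And which property of the class determines that damage?

We answer both questions. **Our contributions** are the following:

- As a warm-up, we give a value-based algorithm, ByzGOLF. Its leading Byzantine regret term per agent is $\alpha\sqrt{dn}$ for Bellman eluder dimension $d$, and $\sqrt{\alpha C_{\rm cov}n}$ for coverability $C_{\rm cov}$, up to horizon and logarithmic factors. Neither term involves the size of the function class. We prove matching lower bounds.
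- Our main result is a pair of upper and lower bounds for **every finite model class**, in terms of a single complexity measure. When there are sufficiently many agents, the usual $\log|\mathcal M|$ gap between such bounds disappears.
- The main tool is an online estimator, ByzEst, for which the statistical cost and the Byzantine cost add. It maintains one prediction per agent and selects a prediction that a majority is close to.
- For contextual bandits with $A$ actions, we determine the Byzantine part of the error up to constants: it is $\min\{1,\alpha\sqrt{A/n}+\alpha A/n\}$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the warm-up, Section 5 the general result, and Section 6 the explicit rates.

## 2 Background & Related work

**Function approximation.** The optimistic algorithm GOLF has low regret under bounded Bellman eluder dimension [15], a notion that builds on [22], and under coverability [23]. For arbitrary model classes, the decision-estimation coefficient (DEC) gives upper and lower bounds that differ through a term $\log|\mathcal M|$ [7, 8]. Quantile versions of the DEC appear in [3]. We use the exploration arguments of these works and replace their estimation steps.

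**Fault-tolerance.** Earlier results fall into two groups.

(a) *Corrupted agents.* For tabular MDPs with $S$ states, [5] obtains per-agent regret $\widetilde O((\alpha+K^{-1/2})S\sqrt{An})$, up to horizon factors. Linear and generalized linear bandits are treated in [19], and federated Q-learning in [18]. Policy gradient methods reach stationary points [6], or near-optimal policies under conditions on the parameterization [11]. Work on untrusted batches [20, 14] obtains dimension-free corruption terms for passively sampled data.

(b) *Corrupted episodes.* General function classes have been studied with a total corruption budget [24] and with per-episode Huber contamination [4]. Applied episode by episode, these results do not use the fact that all false reports come from the same few agents. Their error therefore does not vanish for fixed $\alpha$.

**Techniques.** Our estimator combines specialist experts [10] with a cap on the cumulative influence of each agent, an idea found in [21, 1]. Its scores are clipped likelihood ratios [13], defined by a restricted Donsker–Varadhan formula [2]. Their variance bound uses the numeraire property of log-optimal bets [17]. The selection step is the metric median; see [12]. As in [16], we control only a large subset of the honest agents, which avoids a union bound over all of them.

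## 3 Setup and Assumptions

### 3.1 Distributed Computing Setup

Let $\Pi$ be a set of policies and $\mathcal O$ a set of episode outcomes. Both are finite, but their sizes do not enter our general bounds. A *model* is a map $M:\Pi\to\Delta(\mathcal O)$. Each outcome carries a total reward in $[0,1]$. We write $J_M(\pi)$ for its mean and $g_M(\pi)=\max_{\pi'}J_M(\pi')-J_M(\pi)$ for the suboptimality of $\pi$.

A server coordinates $T=nK$ episodes in an unknown model $M^*$. In each episode it assigns a policy $\pi$ to an agent, an outcome is drawn from $M^*(\pi)$, and the agent sends a report in $\mathcal O$. We consider two schedules.

- *Synchronous:* there are $n\ge2$ rounds, and each agent runs one episode per round.
- *Sequential:* episodes take place one at a time, and the server chooses the agent. Our algorithm chooses uniformly, so each agent runs $n$ episodes in expectation.

**Assumption 1 (Byzantine agents).** An adversary corrupts at most $\alpha K$ agents in total, where $0<\alpha<1/2$ is known. It knows $M^*$ and everything that has happened, including the current outcomes, but not future randomness. It may corrupt an agent at any moment, and it chooses that agent's reports from then on. All other agents report their true outcomes.

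Put $\gamma=1-2\alpha$. The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on $\gamma$. They are absolute constants if, say, $\alpha\le0.49$.

### 3.2 Reinforcement Learning Assumptions

Section 4 concerns a finite MDP with horizon $H$, nonnegative rewards and a known initial distribution. The available actions may depend on the state. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let $\mathcal T_h$ be the Bellman optimality operator.

**Assumption 2 (Value functions).** The server knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions. It satisfies $Q^*\in\mathcal F$ and $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$, where $f_{H+1}=0$.

Let $\pi_f$ be the greedy policy of $f$. Call a sequence $\nu_1,\nu_2,\dots$ in $\{d_h^{\pi_f}:f\in\mathcal F\}$ *$x$-independent* if for every $j$ some residual $e=f_h-\mathcal T_hf_{h+1}$ satisfies
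$$\sum_{i<j}(\mathbb E_{\nu_i}e)^2\le x^2\quad\text{and}\quad|\mathbb E_{\nu_j}e|>x.$$
Let $d\ge1$ bound the length of all such sequences, over all $h$ and all $x\ge1/n$. This is the *Bellman eluder dimension*. The *coverability* is $C_{\rm cov}=\max_h\sum_{s,a}\max_\pi d_h^\pi(s,a)$.

Section 5 needs only the following.

**Assumption 3 (Models).** The server knows a finite class $\mathcal M$ that contains $M^*$.

## 4 Byzantine-tolerant value-based RL

### 4.1 Method

Both of our algorithms limit the evidence that a single agent can contribute to a single hypothesis.

**Definition 1 (Accounts).** Given $c\in[\alpha,1]$ and $\ell\ge1$, set
$$R=\frac{28}{\gamma},\qquad u=c+\sqrt{\frac\ell K}+\frac\ell K,\qquad b=1080R^3u,\qquad \Theta=6\ell+\alpha K(R+3)b .$$
An *account* is a running sum of scores in $[-c,c]$ that starts at zero. It is *open* while it lies in $(-b,Rb)$. Once it leaves this interval, it is never changed again.

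Every account lies in $[-2b,(R+1)b]$. Changing $\alpha K$ accounts therefore changes their total by at most $\alpha K(R+3)b$.

Let $[x]_c$ denote $x$ clipped to $[-c,c]$. A *test* is a tuple $(h,f_h,f_{h+1},f'_h)$ with $f\in\mathcal F$ and $f'_h\in\mathcal F_h$. It gives an episode the score
$$\xi=\tfrac15\big(\psi y-\tfrac12\psi^2\big),\tag{1}$$
where
$$\psi=[(f'_h-f_h)(s_h,a_h)]_c,\qquad y=r_h+\max_af_{h+1}(s_{h+1},a)-f_h(s_h,a_h).$$

**Algorithm 1: ByzGOLF.** Keep one account per test and agent. For $t=1,\dots,n$:

1. Call $f$ *plausible* if, in every test $(h,f_h,f_{h+1},\cdot)$, the $K$ accounts sum to at most $\Theta$.
2. Choose a plausible $f^t$ that maximizes $\mathbb E\max_af_1(s_1,a)$, or any $f^t$ if none is plausible. All agents run $\pi_t=\pi_{f^t}$.
3. Add the scores of each report to the sender's open accounts.

### 4.2 Regret Analysis

The proof of the next theorem is in Appendix B.

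**Theorem 1.** Let Assumptions 1 and 2 hold with the synchronous schedule. Put $\ell=\log(4H|\mathcal F|^3/\delta)$ and $\mathrm{Reg}=\sum_{t=1}^ng_{M^*}(\pi_t)$. Each of the following holds with probability at least $1-\delta$.

(a) With $c=\min\{1,\alpha+\sqrt{\ell/K}\}$,
$$\mathrm{Reg}\lesssim H\Big(\alpha+\sqrt{\ell/K}\Big)\sqrt{dn}+Hd\,(1+\ell/K)\log n .$$

(b) With $c=1$,
$$\mathrm{Reg}\lesssim H\sqrt{(\alpha+\ell/K)\,C_{\rm cov}\,n\log n}+HC_{\rm cov}.$$

In both bounds, the size of $\mathcal F$ appears only through $\ell/K$. The dependence on $\alpha$ differs, and Corollary 2 shows that this difference is unavoidable.

## 5 Byzantine-tolerant RL with arbitrary model classes

### 5.1 Method

We now use the sequential schedule. Let $\mathrm{Risk}_\delta$ be the infimum of all $\Delta\ge0$ for which some algorithm outputs a policy $\hat\pi$ with $\Pr[g_{M^*}(\hat\pi)>\Delta]\le\delta$, for every $M^*\in\mathcal M$ and every adversary.

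An adversary can slightly bias many outcomes, or it can erase a few rare ones. The following divergence charges quadratically for the first and linearly for the second.

**Definition 2 (Clipped divergence and DEC).** For $c\in(0,1]$, with $0/0=0$, let
$$D_c(P,Q)=\sum_{o\in\mathcal O}\min\Big\{\frac{(P(o)-Q(o))^2}{P(o)+Q(o)},\ c\,|P(o)-Q(o)|\Big\}.$$
Let $\mathrm{dec}_c(\varepsilon,\delta)$ be the least $\Delta\ge0$ with the following property. For every model $\bar M$, not necessarily in $\mathcal M$, there are $p,q\in\Delta(\Pi)$ such that all $M\in\mathcal M$ satisfy
$$\mathbb E_{\pi\sim q}D_c(M(\pi),\bar M(\pi))\le\varepsilon^2\quad\Longrightarrow\quad\Pr_{\pi\sim p}[g_M(\pi)>\Delta]\le\delta.\tag{2}$$

To exploit this quantity, we must predict the outcome distribution of a policy before it is played. The tests of Section 4 only certify a fit to past data, and generic conversions of such guarantees multiply the error by $\log|\mathcal M|$ [9].

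We therefore use exponential weights, with one account $L_k(M)$ per agent and model. Different models then listen to different agents, so we form a separate prediction for each agent.

**Algorithm 2: ByzEst.** For $t=1,\dots,T$:

1. Set $w(M)=\exp(\sum_kL_k(M))$. Let $\mathcal M_k$ be the set of models whose account with agent $k$ is open.
2. **Aggregate.** For each $k$ and $\pi$, take a saddle point of
$$\min_{Q\in\Delta(\mathcal O)}\ \max_{f_M\in[0,c]^{\mathcal O}}\ \sum_{M\in\mathcal M_k}w(M)\big(\mathbb E_{M(\pi)}f_M-\log\mathbb E_Qe^{f_M}\big).\tag{3}$$
Denote its $Q$ by $Q_k(\pi)$, and define the scores $\xi_M^{k,\pi}(o)=f_M(o)-\log\mathbb E_Qe^{f_M}$.
3. **Agree.** For each $\pi$ and $j$, let $r_j$ be the least $r$ such that $D_c(Q_j(\pi),Q_k(\pi))\le r$ for more than $K/2$ indices $k$. Set $\hat M_t(\pi)=Q_j(\pi)$ for a $j$ that minimizes $r_j$.
4. Choose any $q_t\in\Delta(\Pi)$ based on the past. Independently draw $\pi_t\sim q_t$ and a uniform agent $k_t$.
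5. On report $o$, add $\xi_M^{k_t,\pi_t}(o)$ to $L_{k_t}(M)$ for every $M\in\mathcal M_{k_t}$.

### 5.2 Analysis and Sample Complexity

**Theorem 2 (Online estimation).** Let Assumptions 1 and 3 hold, let $c\in[\alpha,1]$, and put $\ell=\log(3|\mathcal M|/\delta)$. With probability at least $1-\delta$,
$$\sum_{t=1}^T\mathbb E_{\pi\sim q_t}D_c\big(M^*(\pi),\hat M_t(\pi)\big)\lesssim\ell+\alpha cK .$$

**Theorem 3 (Decision making).** Let Assumptions 1 and 3 hold, and put $\ell=\log(12|\mathcal M|/\delta)$. There is a constant $C$, depending only on $\gamma$, such that:

(a) for every $c\in[\alpha,1]$,
$$\mathrm{Risk}_\delta\le\mathrm{dec}_c\Big(C\sqrt{\tfrac{\ell+\alpha cK}{\delta nK}},\ \tfrac\delta2\Big);$$

(b) for every $\eta\in(0,1)$,
$$\mathrm{Risk}_\delta\ge\mathrm{dec}_\alpha\Big(\tfrac{\eta\alpha}{4\sqrt n},\ \delta+\eta\Big).$$

Choosing $c=\alpha$ and $\eta=\delta$ gives the announced characterization.

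**Corollary 1.** If $\ell\le\alpha^2K$, then
$$\mathrm{dec}_\alpha\Big(\frac\delta4\cdot\frac\alpha{\sqrt n},\ 2\delta\Big)\ \le\ \mathrm{Risk}_\delta\ \le\ \mathrm{dec}_\alpha\Big(\frac{2C}{\sqrt\delta}\cdot\frac\alpha{\sqrt n},\ \frac\delta2\Big).$$

Theorem 2 also yields a regret bound for every class. The divergence $D_1$ is within a factor of two of the squared Hellinger distance $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. Following [7], define for $\lambda>0$
$$\mathrm{dec}^{\rm off}_\lambda=\sup_{\bar M}\min_q\max_{M\in\mathcal M}\mathbb E_{\pi\sim q}\big[g_M(\pi)-\lambda D_1(M(\pi),\bar M(\pi))\big].$$
Take $c=1$, and let $q_t$ attain the minimum at $\bar M=\hat M_t$. Summing over $t$ shows that, with probability at least $1-\delta$,
$$\sum_t\mathbb E_{q_t}g_{M^*}\le T\,\mathrm{dec}^{\rm off}_\lambda+O\big(\lambda(\ell+\alpha K)\big).$$

*Remark.* Our results are statistical. Agents report whole episodes, and both algorithms enumerate their hypothesis class. The upper bounds cover a fixed Byzantine set as a special case. The lower bounds use the adversary's ability to choose during the run whom to corrupt.

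The proofs of Theorems 2 and 3 are completed in Appendix C. Here we prove the two lemmas that explain why both sides meet at $\alpha^2K$.

Each Byzantine agent can shift a total by $O(b)$, so we want $b$ to be small. An account then also closes through honest fluctuations, once its variance reaches about $b^2$. Balancing $\alpha Kb$ against $Kb^2$ suggests $b\approx\alpha$. Some honest accounts do close at this scale, and the first lemma shows that they form a small minority.

**Lemma 1 (Few accounts fall low).** Use the parameters of Definition 1. Let $\xi_t$ be adapted, and let $k_t\in[K]$ be predictable. Suppose that $|\xi_t|\le c$ and $\mathbb E_{t-1}\xi_t^2\le3v_t$, where $v_t=\mathbb E_{t-1}\xi_t$. Let $L_k$ be the running sum of the $\xi_t$ with $k_t=k$, and let $V$ be the running sum of all $v_t$. With probability at least $1-2e^{-\ell}$, the following hold at all times:

(i) $0\le V\le2\sum_kL_k+12\ell$.

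(ii) If $\sum_kL_k\le2\Theta$, then $V\lesssim\ell+\alpha cK$, and at most $4K/R$ indices have $L_k\le-b$.

*Proof.* The moment condition gives $v_t\ge0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_{t-1}e^{-\xi_t/6}\le e^{-v_t/12}$. Hence $\exp(V/12-\sum_kL_k/6)$ is a supermartingale. Ville's inequality gives (i) with probability at least $1-e^{-\ell}$.

Next, put $s=1+R\ell/K$ and $\theta=s/b$. The definition of $u$ gives
$$s\alpha\le sc\le Ru,\qquad s\ell\le RKu^2.\tag{4}$$
In particular, $\theta c\le1$. Let $G(x)=\cosh(\theta\min\{x,0\})$. This function is nonincreasing and continuously differentiable, and $G''\le\theta^2G$ away from zero. Also $G(x+z)\le eG(x)$ for $|z|\le c$. Taylor's formula gives
$$\mathbb E_{t-1}G(x+\xi_t)\le G(x)\big(1+\tfrac{3e}2\theta^2v_t\big)\le G(x)e^{5\theta^2v_t}.$$
So $e^{-5\theta^2V}\prod_kG(L_k)$ is a supermartingale. It stays below $e^\ell$ with probability at least $1-e^{-\ell}$. Since $\log\cosh s\ge s/3$ for $s\ge1$, the number $N$ of indices with $L_k\le-b$ then satisfies
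$$N\le15sV/b^2+3\ell/s .$$

Now suppose $\sum_kL_k\le2\Theta$. By (i), $V\le36(\ell+\alpha KRb)$. This is $O(\ell+\alpha cK)$, because $\alpha\sqrt{K\ell}\le\alpha^2K+\ell$ and $\alpha\le c$. Finally, (4) gives
$$N\le540K\Big(\frac{Ru^2}{b^2}+\frac{R^2u}{b}\Big)+\frac{3K}R\le\frac{4K}R.\qquad\square$$

The second lemma shows that an adversary can hide a cumulative divergence of order $\alpha^2K$ without knowing the future.

**Lemma 2 (Exact imitation).** Fix an algorithm, two models $M$ and $\bar M$, and $c\in(0,1]$. Let $\bar{\mathbb P}$ be the law of the server's view when all agents are honest and the model is $\bar M$. In model $M$, there is an adversary, with no fixed budget, under which the server's view has law exactly $\bar{\mathbb P}$. Its expected number of corruptions is at most
$$cK+\frac4c\,\bar{\mathbb E}\sum_{t=1}^TD_c\big(M(\pi_t),\bar M(\pi_t)\big).$$

*Proof.* The adversary keeps numbers $Z_k$, initially $1$. Suppose agent $k$ is assigned $\pi$. Write $P=M(\pi)$, $Q=\bar M(\pi)$ and $z=Z_k$.

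- If $k$ is honest and observes $o$, it stays honest with probability $\min\{1,Q(o)/(zP(o))\}$. Otherwise it is corrupted.
- A corrupted agent reports a draw from the distribution proportional to $(Q-zP)_+$.
- After the report $o$, the adversary sets $Z_k=\min\{1,zP(o)/Q(o)\}$.

We claim that, given the server's view, the agents are honest independently with probabilities $Z_k$. Assume this holds before the episode. The probability that $k$ stays honest and reports $o$ is then $\min\{zP(o),Q(o)\}$. The remaining probability is $\sum_o(Q(o)-zP(o))_+$. Hence the probability that $k$ is corrupted and reports $o$ is $(Q(o)-zP(o))_+$. The report therefore has law $Q$. Since the step involves only the status of $k$, Bayes' rule restores the claim.

It follows that the expected number of corruptions is $\sum_k\bar{\mathbb E}W_k$, where $W_k=1-Z_k$ at the end of the run. One episode replaces $W_k$ by $(W_k+\zeta)_+$, where $\zeta=z(1-P(o)/Q(o))$ and $o\sim Q$.

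Let $\varphi(x)=\sqrt{c^2+x^2}$. It satisfies $\varphi(x_+)\le\varphi(x)$, $|\varphi'|\le1$ and $\varphi''\le1/c$. Moreover, $0\le\mathbb E_Q\zeta\le\sum_{o:Q(o)=0}P(o)$. So the expected increase of $\varphi(W_k)$ is at most
$$\sum_{o:Q(o)=0}P(o)+\sum_{o:Q(o)>0}\min\Big\{\frac{(P(o)-Q(o))^2}{2cQ(o)},\ 2|P(o)-Q(o)|\Big\}.$$

Each summand is at most $4/c$ times the corresponding summand of $D_c(P,Q)$. Where $P\le3Q$, this follows from $P+Q\le4Q$. Where $P>3Q$, the summand of $D_c$ is at least $c|P-Q|/2$.

Summing over episodes, and using $\varphi(0)=c$ and $W_k\le\varphi(W_k)$, proves the bound. $\square$

## 6 Explicit Rates

### 6.1 Both exponents in Theorem 1 are optimal

**Corollary 2.** Let $A\ge16$ and $C_0\ge2$, and let $K$ be arbitrary. There are classes of MDPs with $H=1$ that satisfy Assumptions 2 and 3 and for which, respectively:

(a) there are $A$ actions, $d\le A$, and $\mathrm{Risk}_{3/4}\gtrsim\min\{1,\ \alpha\sqrt{A/n}+\alpha A/n\}$;

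(b) $C_{\rm cov}\le C_0$ and $\mathrm{Risk}_{3/4}\gtrsim\min\{1,\ \sqrt{\alpha C_0/n}\}$.

On these classes, every synchronous algorithm has worst-case expected regret, averaged over the honest agents, of at least a constant times $n$ times the stated bound.

*Proof.* With probability $\rho$, an episode starts in a state that has $A$ actions. Otherwise it starts in a state that has one action and reward zero. In model $M_a$, action $a$ has a Bernoulli reward with mean $1/2+\kappa$, where $\kappa\le1/4$. All other actions have mean $1/2$. Let $\bar M$ give every action mean $1/2$, and let $\mathcal F$ consist of the mean reward functions of the models $M_a$.

The models $M_a$ and $\bar M$ differ only at policy $a$, and
$$D_\alpha(M_a(a),\bar M(a))\le\rho\min\{3\kappa^2,2\alpha\kappa\}.$$
For any $p,q\in\Delta([A])$, some $a$ has $p(a)+q(a)\le2/A$. For this $a$, a draw from $p$ has suboptimality $\rho\kappa$ with probability at least $7/8$. Theorem 3(b) with $\eta=1/10$ therefore gives $\mathrm{Risk}_{3/4}\ge\rho\kappa$ whenever
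$$\frac{2\rho}A\min\{3\kappa^2,2\alpha\kappa\}\le\frac{\alpha^2}{1600n}.$$

For (a), take $\rho=1$ and let $\kappa$ be a small constant times the claimed bound. We have $d\le A$, since an independent sequence cannot repeat a distribution.

For (b), take $\kappa=1/4$, $\rho=\min\{1/16,\sqrt{\alpha C_0/n}/80\}$ and $A=\lfloor(C_0-1)/\rho\rfloor$. Then $A\ge\max\{16,C_0/(4\rho)\}$, so the condition holds. Also $C_{\rm cov}\le1+\rho A\le C_0$.

Finally, given a synchronous algorithm, output the policy of a uniformly random episode. For some model and adversary, this policy is suboptimal with probability above $3/4$. The episode belongs to an agent that is ever corrupted with probability below $1/2$. The honest agents thus have total expected regret at least $nK\rho\kappa/4$. $\square$

### 6.2 Contextual bandits

Here an outcome is a triple $(x,a,r)$ of a context, one of $A$ actions, and a reward. The class $\Pi$ consists of maps from contexts to actions and includes the constant maps.

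**Corollary 3.** For every finite class $\mathcal M$ of contextual bandit models,
$$\mathrm{Risk}_{1/10}\lesssim\sqrt{\frac{A\log(2|\mathcal M|)}{nK}}+\alpha\sqrt{\frac An}+\frac{\alpha A}n .$$

By Corollary 2(a), the last two terms cannot be improved while they are below one.

*Proof.* Given $\bar M$, let $q$ be uniform on the constant policies. Let $p$ be a point mass on an optimal policy of some model $M'$ that satisfies the premise of (2). If there is no such model, (2) is vacuous.

Write $P_M=\mathbb E_qM(\pi)$. Different constant policies produce disjoint sets of outcomes. So by Lemma 3(i) in Appendix A, every $M$ that satisfies the premise has $D_c(P_M,P_{M'})\le20\varepsilon^2$.

We have $J_M(\pi)=\mathbb E_{P_M}\phi$ for $\phi=Ar\mathbf 1\{a=\pi(x)\}$, and $\mathbb E_{P_M}\phi^2\le A$. Lemma 3(ii) then bounds $|J_M(\pi)-J_{M'}(\pi)|$ uniformly in $\pi$, which gives
$$\mathrm{dec}_c(\varepsilon,0)\lesssim\sqrt A\,\varepsilon+A\varepsilon^2/c.$$

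Put $\sigma=\sqrt{A\ell/T}$. We may assume $\sigma\le1$. Theorem 3(a) with $c=\max\{\alpha,\sigma\}$ bounds the risk by a constant times
$$\sigma+\sqrt{c\,\alpha A/n}+\sigma^2/c+\alpha A/n.$$
The claim follows from $\sigma^2/c\le\sigma$ and $\sqrt{\sigma\cdot\alpha A/n}\le\sigma+\alpha A/n$. $\square$

## 7 Conclusion

We extended Byzantine-tolerant exploration to general function approximation. In online estimation under the clipped divergence, the faulty agents add $O(\alpha^2K)$ to the usual $\log|\mathcal M|$, and an adaptive adversary can hide a divergence of that order. Together, these facts characterize the error of the learned policy for every finite model class once $K$ is large enough.

Matching characterizations for cumulative regret, for the synchronous schedule, and for a Byzantine set fixed in advance remain open. So does a computationally efficient implementation.

# Appendix

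## A Useful Facts

**Lemma 3.** For distributions $P,Q,S$ and any function $\phi$:

(i) $D_c(P,S)\le10\,(D_c(P,Q)+D_c(Q,S))$;

(ii) $|\mathbb E_P\phi-\mathbb E_Q\phi|\le\sqrt{D_c(P,Q)(\mathbb E_P\phi^2+\mathbb E_Q\phi^2)}+\|\phi\|_\infty D_c(P,Q)/c$.

*Proof.* For (i), fix an outcome with masses $p,q,s$, where $p\ne s$. By symmetry, assume $|p-q|\ge x:=|p-s|/2$. The linear term for $(p,q)$ is then at least half of the one for $(p,s)$. For the quadratic term,
$$\frac{(p-q)^2}{p+q}\ge\frac{|p-q|^2}{2p+|p-q|}\ge\frac{x^2}{2p+x}\ge\frac{(p-s)^2}{10(p+s)}.$$
Summing over outcomes proves (i).

For (ii), split the outcomes according to which term attains the minimum in $D_c$. Apply Cauchy–Schwarz to the quadratic part and $|\phi|\le\|\phi\|_\infty$ to the linear part. $\square$

## B Proofs for Section 4

Write $m_c(x)=\min\{x^2,c|x|\}$.

### B.1 Main Result

*Proof of Theorem 1.* We work on the event of Lemma 4 below. Since $Q^*$ is plausible, optimism and telescoping give
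$$g_{M^*}(\pi_t)\le\mathbb E\max_af_1^t(s_1,a)-J_{M^*}(\pi_t)=\sum_h\mathbb E_{d_h^{\pi_t}}\big[f^t_h-\mathcal T_hf^t_{h+1}\big].$$
Fix $h$. Abbreviate $\nu_t=d_h^{\pi_t}$ and $e_t=f^t_h-\mathcal T_hf^t_{h+1}$, so that $|e_t|\le1$. It remains to bound $\sum_t|\mathbb E_{\nu_t}e_t|$.

(a) The function $m_c$ lies between the convex Huber function with threshold $c$ and twice that function. Jensen's inequality and Lemma 4 therefore give
$$\sum_{\tau<t}m_c(\mathbb E_{\nu_\tau}e_t)\le2\beta.$$

Fix $x\ge1/n$, and go through the rounds with $|\mathbb E_{\nu_t}e_t|>x$ in order. Put each into the first bucket $B$ for which $\sum_{\tau\in B}(\mathbb E_{\nu_\tau}e_t)^2\le x^2$. Every bucket is $x$-independent, so it holds at most $d$ rounds.

A bucket that refuses $t$ has $\sum_{\tau\in B}m_c(\mathbb E_{\nu_\tau}e_t)\ge m_c(x)$. This is clear if one of its terms exceeds $x$ in absolute value. Otherwise it follows from $m_c(y)\ge y^2m_c(x)/x^2$ for $|y|\le x$. Hence at most $1+2\beta/m_c(x)$ buckets are used.

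The number of rounds with $|\mathbb E_{\nu_t}e_t|>x$ is thus at most $\min\{n,\ d(1+2\beta/x^2+2\beta/(cx))\}$. Integrating over $x$ gives
$$\sum_t|\mathbb E_{\nu_t}e_t|\le1+d+2\sqrt{2d\beta n}+(2d\beta/c)\log n.$$
Our choice of $c$ gives $\beta\lesssim\alpha^2+\ell/K$ and $\beta/c\lesssim1+\ell/K$, which proves (a).

(b) Now $m_c(e_t)=e_t^2$ and $\beta\lesssim\alpha+\ell/K$. For a state-action pair $z$, let $\mu(z)=\max_\pi d_h^\pi(z)$ and $N_t(z)=\sum_{\tau<t}\nu_\tau(z)$. We ignore pairs with $\mu(z)=0$.

The pairs $(t,z)$ with $N_t(z)<\mu(z)$ contribute at most $2\sum_z\mu(z)\le2C_{\rm cov}$. For the other pairs,
$$\nu_t(z)/N_t(z)\le2\log\big(N_{t+1}(z)/N_t(z)\big),$$
and so $\sum\nu_t(z)^2/N_t(z)\le2C_{\rm cov}\log n$ over these pairs. Lemma 4 gives $\sum_zN_t(z)e_t(z)^2\le\beta$ for each $t$. By Cauchy–Schwarz, these pairs contribute at most $\sqrt{2\beta nC_{\rm cov}\log n}$. $\square$

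### B.2 Technical Lemma

**Lemma 4.** There is $\beta\lesssim\alpha c+\ell/K$ such that, with probability at least $1-\delta$, the following holds in every round $t$. The function $Q^*$ is plausible, and every plausible $f$ satisfies
$$\sum_{\tau<t}\mathbb E_{d_h^{\pi_\tau}}m_c(f_h-\mathcal T_hf_{h+1})\le\beta\qquad\text{for all }h.$$

*Proof.* For each test, let $\tilde L_k$ be the account that the true outcomes of agent $k$ would produce. The totals of the actual and the true accounts differ by at most $\alpha K(R+3)b$. We reveal the true outcomes of a round one agent at a time, and give closed accounts the increment zero. By (1), $|\xi|\le|\psi|/2$.

First let $f=Q^*$. Then $\mathbb E[y\mid s_h,a_h]=0$, so $\mathbb E[-\xi]=\mathbb E\psi^2/10\ge\mathbb E\xi^2/3$. Lemma 1(i), applied to $-\xi$, gives $\sum_k\tilde L_k\le6\ell$. The actual total is therefore at most $\Theta$.

Next let $f$ be arbitrary, and take the test with $f'_h=\mathcal T_hf_{h+1}$. Then $\mathbb E[\psi y\mid s_h,a_h]=m_c(f'_h-f_h)\ge\psi^2$, so
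$$\mathbb E\xi\ge\tfrac1{10}\mathbb E\,m_c(f'_h-f_h)\ge\tfrac13\mathbb E\xi^2.\tag{5}$$
If $f$ is plausible, then $\sum_k\tilde L_k\le6\ell+2\alpha K(R+3)b\le2\Theta$. By Lemma 1(ii), $V\lesssim\ell+\alpha cK$, and at most $4K/R$ true accounts have closed at the lower end.

Every account is at least $-2b$. The number of true accounts closed at the upper end is therefore at most
$$\frac{\sum_k\tilde L_k+2bK}{Rb}\le2\alpha K+\frac{6K}R.$$
So at least $\gamma K-10K/R\ge\gamma K/2$ true accounts are open, and these were open in all earlier rounds. By (5),
$$V\ge\frac{\gamma K}{20}\sum_{\tau<t}\mathbb E_{d_h^{\pi_\tau}}m_c(f'_h-f_h),$$
which proves the bound.

There are at most $H|\mathcal F|^3$ tests, and we applied Lemma 1 at most twice to each. A union bound completes the proof. $\square$

## C Proofs for Section 5

### C.1 Main Results

*Proof of Theorem 2.* By Lemma 5(i) below, $\sum_Mw(M)$ never increases, whatever is reported. Hence, at all times,
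$$\sum_kL_k(M^*)\le\log|\mathcal M|\le\ell.\tag{6}$$

Let $\mathcal G_t$ be the set of agents that, at the start of step $t$, are honest and have an open account with $M^*$. Let $o_t$ be the true outcome, and define
$$\tilde\xi_t=\mathbf 1\{k_t\in\mathcal G_t\}\,\xi_{M^*}^{k_t,\pi_t}(o_t).$$
Let $\tilde L_k$ be the corresponding running sums. They equal $L_k(M^*)$ for agents that are still honest, and they always lie in $[-2b,(R+1)b]$. Together with (6), this gives $\sum_k\tilde L_k\le\Theta$ at all times.

Condition on the past and on $(k_t,\pi_t)$. By Lemma 5(ii), the increments $\tilde\xi_t$ satisfy the hypotheses of Lemma 1. On the event of that lemma, $V\lesssim\ell+\alpha cK$, and at most $4K/R$ honest accounts have closed at the lower end. By (6), at most $(\ell+2bK)/(Rb)\le3K/R$ accounts have closed at the upper end. Therefore, for all $t$,
$$|\mathcal G_t|\ge(1-\alpha)K-7K/R=K/2+\gamma K/4.\tag{7}$$

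Using the predictions of step $t$, define
$$E_t(\pi)=\frac1K\sum_{k\in\mathcal G_t}D_c\big(M^*(\pi),Q_k(\pi)\big).$$
Let $\bar v_t$ be the conditional mean of $v_t$ before $(k_t,\pi_t)$ is drawn. Lemma 5(iii) gives $\bar v_t\ge\mathbb E_{q_t}E_t(\pi)/4$.

Since $v_t\in[0,1]$, the conditional mean of $e^{-v_t}$ is at most $e^{-\bar v_t/2}$. By Ville's inequality, $\sum_t\bar v_t\le2V+2\ell$ with probability at least $1-e^{-\ell}$. Thus
$$\sum_t\mathbb E_{q_t}E_t(\pi)\lesssim\ell+\alpha cK.$$

Finally, (7) and Lemma 6 give $D_c(M^*(\pi),\hat M_t(\pi))\le1680E_t(\pi)/\gamma$ for every $\pi$. The total failure probability is at most $3e^{-\ell}\le\delta$. $\square$

*Proof of Theorem 3.* (a) Let $\varepsilon$ be the radius in the statement, and let $\Delta=\mathrm{dec}_c(\varepsilon,\delta/2)$. Run Algorithm 2 with failure probability $\delta/4$. At step $t$, take the pair $(p_t,q_t)$ that Definition 2 provides for $\bar M=\hat M_t$. At the end, draw $\tau$ uniformly from $[T]$ and output $\hat\pi\sim p_\tau$.

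For $C$ large enough, the bound in Theorem 2 is at most $\delta T\varepsilon^2/4$. On the event of that theorem, $M^*$ violates the premise of (2) in at most a fraction $\delta/4$ of the steps. Hence
$$\Pr[g_{M^*}(\hat\pi)>\Delta]\le\delta/4+\delta/4+\delta/2.$$

(b) Suppose an algorithm guarantees error $\Delta$ with failure probability $\delta$. Fix any $\bar M$. Under $\bar{\mathbb P}$, let $p$ be the law of the output, and let $q$ be the law of the policy in a uniformly random episode.

Let $M\in\mathcal M$ satisfy $\mathbb E_qD_\alpha(M(\pi),\bar M(\pi))\le\eta^2\alpha^2/(16n)$. Apply Lemma 2 with $c=\eta\alpha/2$. Since $D_c\le D_\alpha$, the expected number of corruptions is at most
$$\frac{\eta\alpha K}2+\frac8{\eta\alpha}\cdot nK\cdot\frac{\eta^2\alpha^2}{16n}=\eta\alpha K .$$

Let the adversary abandon the attack if it would exceed $\alpha K$ corruptions. It then satisfies Assumption 1, and by Markov's inequality it abandons the attack with probability at most $\eta$. So the law of the output under $M$ is within total variation $\eta$ of $p$. This gives $\Pr_p[g_M>\Delta]\le\delta+\eta$, and hence $\mathrm{dec}_\alpha(\eta\alpha/(4\sqrt n),\delta+\eta)\le\Delta$. $\square$

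### C.2 Technical Lemmas

**Lemma 5 (Aggregation).** Problem (3) has a saddle point. Its scores lie in $[-c,c]$ and satisfy the following, where $P=M(\pi)$ for $M\in\mathcal M_k$:

(i) $\sum_{M\in\mathcal M_k}w(M)e^{\xi_M(o)}\le\sum_{M\in\mathcal M_k}w(M)$ for every $o$;

(ii) $\mathbb E_P\xi_M^2\le3\,\mathbb E_P\xi_M$;

(iii) $\mathbb E_P\xi_M\ge D_c(P,Q)/4$.

*Proof.* The objective is continuous, convex in $Q$ and concave in $(f_M)$, and both domains are compact and convex. So a saddle point exists. Both $f_M$ and $\log\mathbb E_Qe^{f_M}$ lie in $[0,c]$, which bounds the scores.

(i) The derivative of the objective as $Q$ moves towards the point mass at $o$ is $\sum_Mw(M)(1-e^{\xi_M(o)})$. It is nonnegative because $Q$ is a minimizer.

(ii) The function $e^{\xi_M}$ maximizes $\mathbb E_P\log\phi$ over the convex set
$$\{\phi>0:\ \mathbb E_Q\phi=1,\ \max\phi\le e^c\min\phi\}.$$
This set contains the constant $1$. Differentiating towards it gives $\mathbb E_Pe^{-\xi_M}\le1$. Now use $x^2/3\le e^{-x}-1+x$ for $|x|\le1$.

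(iii) Let $\psi=[(P-Q)/(P+Q)]_c$. Then $\mathbb E_P\psi-\mathbb E_Q\psi=D_c(P,Q)$ and $\mathbb E_Q\psi^2\le D_c(P,Q)$. The function $(\psi+c)/2$ is feasible in (3), and the objective is unchanged when a constant is added to $f_M$. Therefore
$$\mathbb E_P\xi_M\ge\tfrac12\mathbb E_P\psi-\log\mathbb E_Qe^{\psi/2}\ge\tfrac12(\mathbb E_P\psi-\mathbb E_Q\psi)-\tfrac14\mathbb E_Q\psi^2\ge\tfrac14D_c(P,Q).\qquad\square$$

**Lemma 6 (Agreement).** Let $P,Q_1,\dots,Q_K$ be distributions. Let $\mathcal G\subseteq[K]$ satisfy $|\mathcal G|\ge K/2+\gamma K/4$, and put $E=K^{-1}\sum_{k\in\mathcal G}D_c(P,Q_k)$. Then the distribution $\hat Q$ selected in Step 3 of Algorithm 2 satisfies $D_c(P,\hat Q)\le1680E/\gamma$.

*Proof.* By Markov's inequality, the set $S=\{k\in\mathcal G:D_c(P,Q_k)\le8E/\gamma\}$ has more than $K/2$ elements. By Lemma 3(i), every $j\in S$ has $r_j\le160E/\gamma$. So $\hat Q$ is within divergence $160E/\gamma$ of more than half of the $Q_k$, and one of these has its index in $S$. A second application of Lemma 3(i) gives $D_c(P,\hat Q)\le10(8+160)E/\gamma$. $\square$
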